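# Incentivizing Diverse Data from Sample Counts Alone: Tight Bounds for Collaborative D-Optimal Design

Claude

*Autonomous unpublished manuscript*

## Abstract

For collaborative linear experiment design, Huang, Karimireddy and Jordan gave a mechanism that elicits the most information self-interested agents will agree to supply. It must verify how many samples every agent takes at every design point. We determine how much of this information survives when only each agent's total number of samples can be verified. We keep their setting: the D-criterion, linear costs, known design spaces and costs, and pure equilibria. Information is measured by the $d$-th root of the determinant of the pooled $d\times d$ information matrix.

If participants receive the full model in equilibrium, the best mechanism loses a factor $(0.2036\ldots+o(1))\ln d$ in the worst case. If the principal may withhold other agents' data at random, and participation need only be worthwhile in expectation, the worst-case loss is exactly $2$. One quota and one coin flip per agent achieve this. Our guarantees hold at every equilibrium in which all agents join, and such equilibria exist. Our lower bounds hold whether or not all agents join.

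## 1 Introduction

Suppose that several hospitals fit one regression model together. Some patient groups appear at every hospital, and others at only one. A hospital that will receive the pooled model has little reason to study the common groups, since the other hospitals may do so. Yet data on the common groups is what makes membership valuable, and the value of membership limits how much data the consortium can demand.

Huang, Karimireddy and Jordan [1] model this situation as *principal-agent experiment design*. They identify the most informative design $w_{\max}$ that leaves every agent as well off as working alone, and they implement it by degrading the models of agents who fall short. Their mechanism compares an agent's contribution with $w_{\max}$ at every design point. The principal therefore has to audit the covariates, which federated learning is meant to keep local.

A much lighter requirement is to audit the number of samples. There is reason to hope that this suffices. By [1, Proposition 4.2], agents with equal costs who use the D-criterion choose an optimal mix of experiments by themselves. So we ask:

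> *Can the principal set quotas, share the model, and leave the choice of experiments to the agents?*

We show that the loss from doing so is unbounded, and we find its rate. This leads to a second question:

> *What fraction of the maximum information can any mechanism guarantee if it observes only sample counts?*

We answer both questions for the D-criterion, with linear costs and with design spaces and costs known to the principal.

- **Sharing the full model loses a logarithmic factor.** With $K$ agents in dimension $d$, the worst-case loss is $(\alpha+o(1))\ln\min(d,K)$, where $\alpha=0.2036\ldots$ (Propositions 3.3 and 3.4). The lower bound also covers mechanisms that see all covariates, subsample uniformly, and never penalize an agent for rearranging her samples to raise the pooled information.
- **Random withholding secures one half.** On every instance, a quota and a withholding probability of at most $1/3$ for each agent secure half of the maximum information, at the equilibria in which all agents join (Proposition 4.1). Individual rationality holds in expectation.
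- **One half is optimal.** No larger fraction can be guaranteed by subsampling mechanisms that observe only counts, whether deterministic or randomized (Proposition 4.2).

**Related work.** The model and benchmark are those of [1]. Our first lower bound develops their example of selfish allocation [1, Example C.2]. When all samples are interchangeable, counts suffice to maximize the data collected, as shown by Karimireddy, Guo and Jordan [2]. In later work on data exchange [3] and heterogeneous federated learning [4], agents choose how much to sample from a given distribution, so the composition of the data is not a choice. Other work treats fabricated data [5], or hidden effort and quality when payments are available [6, 7]. Roussillon et al. [8] relate equilibria of a regression game to optimal designs. We know of no earlier bound on the information lost when the composition of a design cannot be verified.

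Ours is a multitask moral hazard problem in the sense of Holmström and Milgrom [9]. Ederer, Holden and Meyer [10] showed that random contracts induce balanced effort in a two-task model with payments. Bramoullé and Kranton [11] observed that reducing access to others' effort can improve the provision of a public good. Our mechanism uses both effects. Its analysis uses a weighted potential [12] and optimality conditions of Kiefer–Wolfowitz type [13]. The main new steps are the calibration of the withholding probabilities and the comparison that yields the sharp constant.

**Notations.** We write $\preceq$ for the Loewner order, $Q^\dagger$ for the pseudoinverse, $\odot$ for the entrywise product, and $\mathbf 1$ for the all-ones vector. The restriction of $w$ to an index set $G$ is $w_G$. Scalar functions act on symmetric matrices through their eigenvalues.

## 2 Principal-Agent Experiment Design with Verified Counts

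### 2.1 Agent utility and maximum information

The points $x_1,\dots,x_n$ span $\mathbb R^d$, and $G_1,\dots,G_K$ partition $[n]$. Agent $k$ can sample the points indexed by $G_k$. These span a subspace $V_k$ of dimension $r_k\ge1$. For a design $w\in\mathbb R^n_+$, put

$$
t_k(w)=\sum_{i\in G_k}w_i,\qquad N_k(w)=\sum_{i\in G_k}w_ix_ix_i^\top,\qquad M(w)=\sum_kN_k(w).
$$

We call $t_k(w)$ the *count* of agent $k$. Each sample costs one unit. This loses no generality, since a known cost $c_k>0$ is absorbed by replacing $(x_i,w_i)$ with $(x_i/\sqrt{c_k},\,c_kw_i)$.

Let the columns of $A_k$ be an orthonormal basis of $V_k$. Agent $k$ values a model with information matrix $Q\succeq0$ by the local D-criterion

$$
F_k(Q)=-\ln\det\big(A_k^\top Q^\dagger A_k\big),
$$

with $F_k(Q)=-\infty$ if the range of $Q$ does not contain $V_k$. Working alone gives her

$$
v_k=\max_{w_{G_k}}\big\{F_k(N_k(w))-t_k(w)\big\}.
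$$

The principal values a design by $\Phi(w)=\det M(w)^{1/d}$. This is a monotone function of the objective $\ln\det M(w)$ of [1]. It is homogeneous of degree one, so losing a factor of two amounts to discarding half of the data.

As in [1, Proposition 5.1], let $w_{\max}$ maximize $\Phi$ subject to

$$
t_k(w)\le F_k(M(w))-v_k\qquad\text{for all }k. \tag{1}
$$

Write $\Phi_{\max}=\Phi(w_{\max})$.

**Example 2.1 (Coordinate instances).** Suppose that the points of each agent are nonzero multiples of distinct coordinate vectors. Working alone, she takes one sample of each point. Let $M_{[i]}$ be the diagonal entry of $M(w)$ on the axis of $x_i$. Then (1) becomes

$$
t_k(w)\le\sum_{i\in G_k}\Big(1+\ln\frac{M_{[i]}}{\|x_i\|^2}\Big). \tag{2}
$$

An axis is *exclusive* if only one agent can sample it.

### 2.2 Mechanisms and strategic behavior

**Definition 2.2 (Count-based mechanism).** A mechanism assigns to each design $w$ and agent $k$ a possibly random vector of retention rates $\gamma^{(k)}\in[0,1]^n$. The agent's utility is

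$$
U_k(w)=\mathbb E\,F_k\big(M(\gamma^{(k)}\odot w)\big)-t_k(w).
$$

The mechanism is *count-based* if the law of each $\gamma^{(k)}$ depends on $w$ only through $t_1(w),\dots,t_K(w)$.

The deterministic mechanisms are exactly those of [1, Definition 3.1]. A mechanism may be tailored to the instance.

Each agent either joins and chooses $w_{G_k}$, or stays out, contributes nothing and obtains $v_k$. A *strategic response* is a pure Nash equilibrium of this game. It is *complete* if every agent joins. A mechanism *secures* the value $\phi$ if it has a complete strategic response and all of its complete strategic responses satisfy $\Phi\ge\phi$.

At any strategic response, an agent who joins has $U_k\ge v_k$, so her constraint in (1) holds. Adding the solo designs of the remaining agents gives a design satisfying all of (1). Hence $\Phi_{\max}$ bounds randomized mechanisms too.

**Definition 2.3 (Quota mechanism).** The mechanism $\mathcal Q(\tau,\delta)$ gives agent $k$ nothing if $t_k(w)<\tau_k$. Otherwise it gives her the full model with probability $1-\delta_k$, and the model trained on her own data with probability $\delta_k$.

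Quota mechanisms are count-based. An agent who meets her quota has utility

$$
U_k(w)=(1-\delta_k)F_k(M(w))+\delta_kF_k(N_k(w))-t_k(w).
$$

Terms multiplied by $\delta_k$ are omitted throughout when $\delta_k=0$.

## 3 The Cost of Sharing the Full Model

### 3.1 Efficiency for given counts

**Definition 3.1 (Count-efficient design).** A design is *count-efficient* if it maximizes $\Phi$ among the designs with the same counts.

This is weaker than efficiency in the sense of [1], since every multiple of a D-optimal design is count-efficient. Two natural kinds of mechanism force it.

**Proposition 3.2 (Mechanisms that force count-efficiency).** *Let $w$ be a strategic response with $\Phi(w)>0$. Then $w$ is count-efficient in each of the following cases.*

1. *The mechanism is count-based, and at the counts of $w$ it sets $\gamma^{(k)}=\mathbf 1$ for every agent who joins.*
2. *The mechanism is deterministic with $\gamma^{(k)}=\gamma_k(w)\mathbf 1$, and $\gamma_k$ never decreases when agent $k$ increases $\Phi$ by changing her design at a fixed count.*

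The second case allows the principal to see every covariate. For example, it includes rewards that depend on the counts and increase with the leave-one-out contribution $\Phi(w)-\Phi(0,w_{G_k^c})$.

### 3.2 A tight logarithmic bound

Define

$$
\alpha=\max_{B\ge1}\Big(\frac1{1+\ln B}-\frac1B\Big)=0.2036\ldots
$$

**Proposition 3.3 (Count-efficiency loses information).** *For every $\varepsilon>0$ and all sufficiently large $K$, there is a coordinate instance with $K$ agents, ranks $O_\varepsilon(1)$ and $K\le d=O_\varepsilon(K)$ with the following property. Every count-efficient strategic response $w$, to any mechanism, satisfies*

$$
\Phi(w)\le\frac{\Phi_{\max}}{(\alpha-\varepsilon)\ln d}\qquad(\varepsilon<\alpha).
$$

In this instance each agent has some shared axes and some exclusive ones. A count-efficient design puts no more information on a shared axis than on an exclusive one, so membership is worth only a constant. If instead everyone takes one sample on each shared axis, membership is worth order $\ln K$. The principal can then demand that many samples on the exclusive axes.

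Plain quotas match this bound, including its constant.

**Proposition 3.4 (Quotas with full sharing).** *For every instance there are quotas $\tau$ such that the deterministic mechanism $\mathcal Q(\tau,0)$ secures $\Phi_{\max}/L(\nu)$, where $\nu=\min(d,K)$. Here $L$ does not depend on the instance, and*

$$
L(\nu)=\alpha\ln\nu+O(\ln\ln\nu)\qquad\text{as }\nu\to\infty.
$$

**Remark 3.5 (Efficiency and information maximization conflict).** The simplicity of the mechanism in [1] is attributed there to the efficiency of the D-criterion [1, Remark 5.4]. Proposition 3.3 shows that $w_{\max}$ need not even be count-efficient. On these instances, a mechanism that implements $w_{\max}$ must deter some rearrangements that make the data more informative.

**Remark 3.6 (One weighted count is enough).** Put $\rho_i=1-x_i^\top M(w_{\max})^{-1}x_i$. Give agent $k$ the full model if $\sum_{i\in G_k}\rho_i(w_i-w_{\max,i})\ge0$, and nothing otherwise. By Lemma B.1(b) and concavity of $\ln\det$, a deviation that passes this test gains at most $-\sum_{i\in G_k}\rho_i(w_i-w_{\max,i})\le0$. So $w_{\max}$ is a strategic response. This score needs the covariates, and it gives *less* credit to more informative samples.

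## 4 Information Maximization from Counts

### 4.1 Random withholding

An agent who may be left with her own data has a reason to cover all of $V_k$, including directions that others supply. This benefits the other agents. However, the same risk lowers her value of membership and discourages her from specializing.

We balance these effects using her marginal value for one more sample,

$$
\mu_k=\max_{i\in G_k}x_i^\top H_kx_i,\qquad H_k=(1-\delta_k)M(w)^{-1}+\delta_kN_k(w)^\dagger. \tag{3}
$$

We choose the quotas and probabilities so that, in equilibrium,

$$
U_k(w)=v_k\quad\text{and}\quad\delta_k=\frac{\mu_k}{2+\mu_k}\qquad\text{for all }k. \tag{4}
$$

The principal determines these parameters from the instance before any data is collected.

**Proposition 4.1 (Half of the maximum information).** *For every instance there are quotas $\tau_k\ge r_k$ and probabilities $\delta_k\in(0,1/3]$ satisfying (4). The mechanism $\mathcal Q(\tau,\delta)$ secures $\Phi_{\max}/2$, and all of its complete strategic responses have the same information matrix.*

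### 4.2 Optimality

**Proposition 4.2 (One half cannot be improved).** *For every $\varepsilon>0$ there is a coordinate instance on which every strategic response $w$ to every count-based mechanism satisfies $\Phi(w)\le(1/2+\varepsilon)\Phi_{\max}$.*

In this instance, $p$ agents care about an axis that they measure poorly and that one further agent measures well. A principal who sees covariates can make that agent concentrate on the axis. This is worth about $2\ln p$ to each of the others. No count-based mechanism can induce such concentration, and what the $p$ agents can supply to one another is worth only about $\ln p$.

**Remark 4.3 (Implementation by an embargo).** The coin flip is individually rational in expectation, whereas the deterministic mechanism of [1] is individually rational ex post. If utility is averaged over a deployment period, the coin can be replaced by a delay. Agent $k$ uses her own model for a fraction $\delta_k$ of the period and the pooled model afterwards. The utilities are unchanged.

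**Remark 4.4 (Agents who keep their data).** Suppose that an agent who misses her quota keeps her own data. Such a deviation gives her at most $v_k$. The equilibria of Propositions 3.4 and 4.1 therefore persist, although other equilibria may appear.

## 5 Conclusions

In the model of [1], auditing the composition of the data is worth a factor of exactly two in the worst case, provided the principal may withhold data at random. If she must share the full model in equilibrium, it is worth a factor of $(\alpha+o(1))\ln d$.

Our results have limitations. The principal must know the design spaces and costs. The parameters come from a fixed point theorem, and we give no efficient algorithm for finding them. The guarantees do not cover equilibria in which some agents stay out. The lower bounds concern exact pure equilibria of subsampling mechanisms.

One case remains open: deterministic count-based mechanisms that withhold data in equilibrium. Our bounds place their worst-case loss between $2$ and $(\alpha+o(1))\ln d$.

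## Appendix A: Omitted Proofs

### A.1 Proof of Proposition 3.2

The designs with the same counts as $w$ form a product of simplices. The function $\ln\det M$ is concave on this set and differentiable at $w$. If $w$ is not a maximizer, some feasible direction has positive derivative. That derivative is a sum over agents, so some agent $k$ can increase $\det M$ alone at a fixed count.

Her count is positive, so she has joined and has finite utility. By Lemma B.1(b), the change strictly increases $F_k(M)$. In case 1 she still receives the full model. In case 2 her utility is $F_k(M)+r_k\ln\gamma_k-t_k$, and $\gamma_k$ does not decrease. In both cases she gains, a contradiction. ∎

### A.2 Proof of Proposition 3.3

Fix positive integers $s,q$, and let $a=q/(s+q)$ and $d=s+qK$. Each agent can sample the unit vectors on $s$ common axes and on $q$ exclusive axes.

*The benchmark.* Let every agent take one sample on each common axis and $z=1+(s/q)\ln K$ samples on each of her exclusive axes. Her count is $s+q+s\ln K$, and the right side of (2) is $s+q+s\ln K+q\ln z$. So the design is feasible, and as $K\to\infty$,

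$$
\Phi_{\max}\ge z^{qK/d}=(1-o(1))\,\frac{1-a}{a}\,\ln d.
$$

*Count-efficient responses.* We may assume $\Phi(w)>0$. Then every exclusive axis is sampled, so every agent joins and satisfies (2).

Let $B$ be the largest diagonal entry of $M(w)$, and let $k$ be an agent who samples the corresponding axis. Every axis available to her has diagonal entry $B$. Otherwise, moving a little weight to an axis with a smaller entry would increase the determinant. In particular, she takes $B$ samples on each exclusive axis, and (2) gives

$$
qB\le t_k(w)\le(s+q)(1+\ln B).
$$

Hence $\Phi(w)\le B\le B_a$, where $B_a>1$ is the larger root of $aB=1+\ln B$.

Finally,

$$
\frac{1-a}{aB_a}=\frac1{1+\ln B_a}-\frac1{B_a}.
$$

The map $a\mapsto B_a$ is a continuous bijection from $(0,1)$ onto $(1,\infty)$. Choose a rational $a$ for which the last expression exceeds $\alpha-\varepsilon/2$, and then take $K$ large. ∎

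### A.3 Comparing a quota equilibrium with the benchmark

Both upper bounds use the following setup. Take either choice of parameters from Lemma B.3. By Lemmas B.2 and B.3, complete strategic responses exist and have a common information matrix. Any such response $w$ satisfies

$$
t_k(w)=\tau_k,\qquad U_k(w)=v_k,\qquad 0<\mu_k\le1,\qquad \mu_k\tau_k=\operatorname{tr}(H_kN_k),
$$

where $N_k=N_k(w)$.

By Lemma B.1(c), we may change coordinates so that $M(w)=I$. This preserves ratios of values of $\Phi$. It also preserves $\mu_k$, which is the largest partial derivative of $(1-\delta_k)F_k(M)+\delta_kF_k(N_k)$ in her own weights. Write $M^*=M(w_{\max})$ and $N_k^*=N_k(w_{\max})$. Then

$$
\sum_kN_k=I,\qquad \Phi_{\max}/\Phi(w)=(\det M^*)^{1/d}.
$$

Fix an agent and drop the index $k$. Choose an orthonormal basis $u_1,\dots,u_r$ of $V$ with $N=\sum_j\sigma_ju_ju_j^\top$. We have $\sigma_j\in[0,1]$, and $\sigma_j>0$ if $\delta>0$. Put

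$$
m_j=u_j^\top M^*u_j>0,\qquad g_j=(1-\delta)\sigma_j+\delta.
$$

Each $u_j$ is an eigenvector of $H$. Its eigenvalue is $h_j=1$ if $\delta=0$, and $h_j=g_j/\sigma_j\ge1$ if $\delta>0$. In both cases,

$$
\mu\tau=\sum_jg_j. \tag{5}
$$

**Lemma A.1.** *For every agent,*

$$
\operatorname{tr}N^*\le\sum_j\big(g_j+\mu\ln m_j-\mu\delta\ln\sigma_j\big), \tag{6}
$$

$$
\tau\ge\sum_j\big(1+\delta\ln\sigma_j+\ln(h_j/\mu)\big). \tag{7}
$$

*Proof.* Since $F(I)=0$, the equation $U(w)=v$ reads

$$
\tau=\delta\sum_j\ln\sigma_j-v. \tag{8}
$$

Lemma B.1(a) and Hadamard's inequality give $F(M^*)\le\sum_j\ln m_j$. By (1) and (8), her count $t^*$ in $w_{\max}$ therefore satisfies

$$
t^*\le\tau+\sum_j(\ln m_j-\delta\ln\sigma_j).
$$

All $h_j\ge1$, so each of her points has $\|x_i\|^2\le x_i^\top Hx_i\le\mu$. Thus $\operatorname{tr}N^*\le\mu t^*$, and (5) gives (6).

Let $S$ be the information matrix of her solo optimum. By Lemma B.1(d), that design has count $r$. Hence $v=F(S)-r$ and $\operatorname{tr}(HS)\le\mu r$. The AM–GM inequality for the eigenvalues of $H^{1/2}SH^{1/2}$ on $V$ gives

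$$
\sum_j\ln h_j+F(S)\le r\ln\mu.
$$

Substituting into (8) proves (7). ∎

### A.4 Proof of Proposition 3.4

Use Section A.3 with $\delta=0$. Let $\lambda=\operatorname{tr}(M^*)/d$. By AM–GM, $1\le\Phi_{\max}/\Phi(w)\le\lambda$, so it suffices to bound $\lambda$.

Restore the agent index and put $\ell_k=\sum_j\sigma_{kj}$ and $\omega_{kj}=\mu_k(1-\sigma_{kj})\in[0,1]$. Since $\sum_kN_k=I$,

$$
\sum_{k,j}\sigma_{kj}=d,\qquad\sum_{k,j}\sigma_{kj}m_{kj}=\lambda d.
$$

Summing (6) over agents gives

$$
\lambda d\le d+\sum_{k,j}\mu_k\sigma_{kj}\ln m_{kj}+\sum_{k,j}\omega_{kj}\ln m_{kj}. \tag{9}
$$

The first sum is at most $\sum_{k,j}\sigma_{kj}\ln(1+m_{kj})$. By Jensen's inequality, this is at most $d\ln(1+\lambda)$.

For the second sum, (5) and (7) give $\mu_k\tau_k=\ell_k$ and $\tau_k\ge r_k(1+\ln(1/\mu_k))$. Therefore

$$
\sum_j\omega_{kj}=\ell_k\Big(\frac{r_k}{\tau_k}-\mu_k\Big)\le\ell_k\Big(\frac1{1+\ln(1/\mu_k)}-\mu_k\Big)\le\alpha\ell_k,
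$$

and $\sum_{k,j}\omega_{kj}\le\alpha d$.

Every agent has $\sum_jm_{kj}\le\operatorname{tr}M^*=\lambda d$. So $\sum_{k,j}\omega_{kj}m_{kj}$ is at most $K\lambda d$ and also at most $\alpha d\cdot\lambda d$. It is therefore at most $\nu\lambda d$. Using $\ln m\le\ln(\nu\lambda)+m/(\nu\lambda)$, we bound the second sum in (9) by $\alpha d\ln(\nu\lambda)+d$.

Altogether,

$$
\lambda\le2+\alpha\ln(\nu\lambda)+\ln(1+\lambda).
$$

Let $L(\nu)$ be the largest $\lambda$ satisfying this inequality. The inequality first gives $L(\nu)=O(\ln\nu)$, and substituting this back gives $L(\nu)=\alpha\ln\nu+O(\ln\ln\nu)$. ∎

### A.5 Proof of Proposition 4.1

Use Section A.3 with the parameters satisfying (4). It remains to prove $\det M^*\le2^d$.

Fix an agent and define

$$
C_j=g_j-\mu-\mu\ln(g_j/\mu)+\mu(1-\delta)\ln\sigma_j.
$$

Multiply (7) by $\mu$, and use (5) and $h_j=g_j/\sigma_j$. This gives $\sum_jC_j\ge0$.

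Let $\varphi(m)=m-2\ln(m/2)$. By (6) and Lemma B.5,

$$
\operatorname{tr}N^*\le\sum_j\Big[g_j+\mu\ln m_j-\mu\delta\ln\sigma_j+\big(1+\tfrac52\mu\big)C_j\Big]\le\sum_j\sigma_j\varphi(m_j).
$$

Since $\varphi$ is convex, Jensen's inequality in an eigenbasis of $M^*$ gives $\varphi(m_j)\le u_j^\top\varphi(M^*)u_j$. Hence every agent satisfies

$$
\operatorname{tr}N_k^*\le\operatorname{tr}\big(N_k\,\varphi(M^*)\big).
$$

Summing over agents and using $\sum_kN_k=I$, we obtain

$$
\operatorname{tr}M^*\le\operatorname{tr}\varphi(M^*)=\operatorname{tr}M^*-2\ln\det(M^*/2).
$$

Thus $\det M^*\le2^d$. ∎

### A.6 Proof of Proposition 4.2

Let $p$ be large, $q=\lceil p/\ln p\rceil$ and $d=p+q+2$. Name the unit coordinate vectors $e_0,e_1,\dots,e_{p+q}$ and $f$. The agents are:

- $p$ *leaves*, where leaf $k$ has the points $p^{-1/2}e_0$ and $e_k$;
- a *hub*, with the points $e_0,\ e_{p+1},\dots,e_{p+q}$ and $\exp(-q/2)f$;
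- a *helper*, with the single point $f$.

*The benchmark.* Let the helper take one sample. Let the hub take $q$ samples of $e_0$ and one on each of her exclusive axes. Let leaf $k$ take $z=\ln(pq)$ samples of $e_k$. For the helper, the hub and a leaf, respectively, (2) reads

$$
1\le1,\qquad 2q\le(q+2)+\ln q+q,\qquad z\le2+\ln(pq)+\ln z.
$$

All three hold. Since $(d-p)/d=O(1/\ln p)$,

$$
\Phi_{\max}\ge z^{p/d}=(2-o(1))\ln p.
$$

*The hub does not concentrate.* Let $w$ be a strategic response to a count-based mechanism. We may assume $\Phi(w)>0$, so the hub and all leaves join. We claim that $w_i\le w_j$ whenever $x_i,x_j$ are points of the hub and $x_j$ is on an exclusive axis.

Suppose $w_i>w_j$, and replace both weights by their average $\bar w$. The counts do not change, so neither does the law of the hub's retention rates $\gamma$. Her expected utility is finite, so her realized utility is finite almost surely. Fix such a realization.

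On the axis of $x_j$ she receives information $\gamma_jw_j\|x_j\|^2>0$, and the change multiplies it by $\bar w/w_j$. On the axis of $x_i$ she receives $\gamma_iw_i\|x_i\|^2+\beta$, where $\beta\ge0$ comes from other agents. The change multiplies this by at least $\bar w/w_i$. She therefore gains at least $\ln(\bar w^2/(w_iw_j))>0$ almost surely. This contradiction proves the claim.

So the hub puts a common weight $b$ on her exclusive axes, and at most $b$ on each of her other two points.

*Bounding the information.* Let $B$ be the maximum of $1$, $b$, and the counts of the leaves and the helper. The diagonal entry of $M(w)$ on $e_0$ is at most $b+p\cdot B/p\le2B$. The entry on $f$ is at most $2B$. All other entries are at most $B$.

By (2), a leaf's count is at most $2+\ln p+2\ln(2B)$. The helper's count is at most $1+\ln(2B)$, whether or not she joins. For the hub, (2) gives

$$
qb\le(q+2)\big(1+\ln(2B)\big)+q,
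$$

so $b\le3+2\ln(2B)$ when $q\ge2$. Combining these bounds,

$$
B\le3+\ln p+2\ln(2B).
$$

Hence $\Phi(w)\le4^{1/d}B\le(1+o(1))\ln p$, uniformly over mechanisms and responses. Letting $p\to\infty$ completes the proof. ∎

## Appendix B: Supporting Lemmas

The first lemma collects standard facts. Part (b) is the integrated form of [1, Lemma F.1].

**Lemma B.1 (The local D-criterion).**

- *(a) $F_k$ is monotone, and $F_k(cQ)=F_k(Q)+r_k\ln c$ for $c>0$. Also $F_k(Q)\le\ln\det(A_k^\top QA_k)$, with equality if the range of $Q$ lies in $V_k$.*
- *(b) Suppose $M(w)\succ0$ and $w'$ differs from $w$ only on $G_k$. Then $F_k(M(w'))-F_k(M(w))=\ln\det M(w')-\ln\det M(w)$, where both sides may be $-\infty$.*
- *(c) Applying one invertible linear map to all points adds a constant, depending only on $k$, to all of agent $k$'s utilities and to $v_k$.*
- *(d) A solo optimum of agent $k$ has count $r_k$.*

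*Proof.* Write $Q$ in blocks according to $V_k\oplus V_k^\perp$. Then

$$
F_k(Q)=\ln\det\big(Q_{11}-Q_{12}Q_{22}^\dagger Q_{21}\big).
$$

This Schur complement has quadratic form $y\mapsto\min_z(y,z)^\top Q(y,z)$, which gives (a).

For (b), agent $k$ changes only $Q_{11}$. The block $Q_{22}\succ0$ is fixed, and $\ln\det Q=F_k(Q)+\ln\det Q_{22}$.

For (c), let $T$ be the map. If $x,x'$ lie in the range of $Q$, then $(Tx)^\top(TQT^\top)^\dagger(Tx')=x^\top Q^\dagger x'$. Passing from the basis $TA_k$ to an orthonormal basis adds a constant to the log determinant.

For (d), scaling a design of count $t$ by $c$ changes the solo utility by $r_k\ln c-(c-1)t$. This is maximized at $c=1$ only if $t=r_k$. ∎

**Lemma B.2 (Equilibria of quota mechanisms).** *Let $\tau_k\ge r_k$ for all $k$. Suppose that either $\delta=0$ or $\delta\in(0,1/3]^K$. Consider the game induced by $\mathcal Q(\tau,\delta)$ after all agents have joined.*

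*Pure equilibria exist and have counts $\tau$. They all have the same matrix $M\succ0$, the same finite utilities $U_k$, and the same values $\mu_k$. Within each of the two cases, these quantities depend continuously on the parameters. Moreover,*

$$
\mu_k\tau_k=\operatorname{tr}(H_kN_k)\le r_k,\qquad\text{so}\qquad0<\mu_k\le1.
$$

*Proof.* An agent obtains finite utility by scaling her solo design to count $\tau_k$. A smaller count gives $-\infty$. If her count is $t>\tau_k$ and her utility is finite, scaling her design down to count $\tau_k$ saves $t-\tau_k$. By Lemma B.1(a), it loses at most $r_k\ln(t/\tau_k)<t-\tau_k$ in model value. We may therefore restrict the game to the product of simplices $W=\{w:t_k(w)=\tau_k\text{ for all }k\}$.

On $W$, define the concave function

$$
\Psi(w)=\ln\det M(w)+\sum_k\frac{\delta_k}{1-\delta_k}\ln\det\big(A_k^\top N_k(w)A_k\big).
$$

Since the $V_k$ span $\mathbb R^d$, it is finite exactly when all utilities are finite. From such a point, Lemma B.1 shows that a deviation by agent $k$ changes $U_k$ by $1-\delta_k$ times the change in $\Psi$.

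So the equilibria are the points at which $\Psi$ is finite and maximal in each block. Because $\Psi$ is concave and is differentiable where finite, these are exactly its global maximizers on $W$.

Write $w_{G_k}=\tau_k\pi_k$ with $\pi_k$ in the unit simplex. In each case, $\exp\Psi$ is jointly continuous in $\pi$ and the parameters, so maximizers exist. Strict concavity of $\ln\det$ shows that they share the same $M$, and also the same $N_k$ when $\delta\ne0$. By the maximum theorem, these matrices depend continuously on the parameters. When $\delta\ne0$, each $N_k$ has range $V_k$. Hence $U_k$ and $\mu_k$ are also unique and continuous.

For $i\in G_k$, the derivative of $(1-\delta_k)\Psi$ in $w_i$ is $x_i^\top H_kx_i$. At a maximizer it equals $\mu_k$ whenever $w_i>0$. Summing with weights $w_i$ gives $\mu_k\tau_k=\operatorname{tr}(H_kN_k)$. Finally, $N_k\preceq M$ has rank at most $r_k$, so both $\operatorname{tr}(M^{-1}N_k)$ and $\operatorname{tr}(N_k^\dagger N_k)$ are at most $r_k$. ∎

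**Lemma B.3 (Calibration).** *For every instance:*

- *(a) there are $\tau_k\ge r_k$ such that the equilibria of Lemma B.2 with $\delta=0$ satisfy $U_k=v_k$ for all $k$;*
- *(b) there are $\tau_k\ge r_k$ and $\delta_k\in(0,1/3]$ such that the equilibria of Lemma B.2 satisfy (4).*

*In both cases these equilibria are exactly the complete strategic responses.*

*Proof.* Let $R=\max_i\|x_i\|^2$. Choose $T>\max_kr_k$ so large that $r_k\ln(KTR)-T<v_k$ for all $k$. Restrict $\tau_k$ to $[r_k,T]$. Then $N_k\preceq M\preceq KTR\cdot I$ in equilibrium, which gives

$$
\mu_k\ge\mu_0:=\frac{2}{3KTR}\,\min_l\max_{i\in G_l}\|x_i\|^2>0.
$$

If $\tau_k=T$, then $U_k<v_k$ by the choice of $T$. If $\tau_k=r_k$, the agent can meet her quota with her solo design, so $U_k\ge v_k$.

For (b), restrict $\delta_k$ to $[\mu_0/(2+\mu_0),\,1/3]$ and consider the map

$$
\tau_k\mapsto\min\big\{T,\ \max\{r_k,\ \tau_k+U_k-v_k\}\big\},\qquad\delta_k\mapsto\frac{\mu_k}{2+\mu_k}.
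$$

By Lemma B.2, it maps a compact box continuously into itself. Brouwer's theorem gives a fixed point.

At the fixed point, $\tau_k=T$ would require $U_k\ge v_k$, which is impossible. If $\tau_k=r_k$, the fixed point condition gives $U_k\le v_k$, so equality holds. If $\tau_k$ is interior, $U_k=v_k$ directly. This proves (b). For (a), fix $\delta=0$ and use only the map on $\tau$.

Since $U_k=v_k$, no agent gains by staying out. Conversely, every complete strategic response is an equilibrium of the game in Lemma B.2. ∎

**Lemma B.4 (Two elementary bounds).** *For $y\ge0$,*

$$
\frac y{1+y}\le\ln(1+y)\qquad\text{and}\qquad(1+y)\ln(1+y)\le y+\frac{y^2}2.
$$

*Proof.* Both are equalities at $y=0$ and follow by comparing derivatives. ∎

**Lemma B.5 (The scalar inequality).** *Let $\mu,\sigma\in(0,1]$ and $m>0$. Put*

$$
\delta=\frac\mu{2+\mu},\qquad g=(1-\delta)\sigma+\delta,\qquad\kappa=1+\tfrac52\mu,
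$$

$$
C(\sigma)=g-\mu-\mu\ln(g/\mu)+\mu(1-\delta)\ln\sigma.
$$

*Then, with $\varphi(m)=m-2\ln(m/2)$,*

$$
g+\mu\ln m-\mu\delta\ln\sigma+\kappa C(\sigma)\le\sigma\varphi(m).
$$

*Proof.* Fix $\mu$. The left side minus the right side depends on $m$ through $(\mu+2\sigma)\ln m-\sigma m$. It is maximized at $m=2(1+y)$, where $y=\mu/(2\sigma)$. Call the maximum $D(\sigma)$. We show that $D$ is increasing and that $D(1)<0$.

**Step 1: $D$ is increasing.** Since $g=(2\sigma+\mu)/(2+\mu)$,

$$
C'(\sigma)=(1-\delta)\Big(1-\frac\mu g+\frac\mu\sigma\Big)=(1-\delta)(1+2y)-\frac{2y}{1+y}.
$$

The derivative in $m$ vanishes at the maximizer, so

$$
\begin{aligned}
D'(\sigma)&=(1-\delta)-2\delta y-\varphi\big(2(1+y)\big)+\kappa C'(\sigma)\\
&=\big[\kappa(1-\delta)-(1+\delta)\big](1+2y)+2\ln(1+y)-\frac{2\kappa y}{1+y}.
\end{aligned}
$$

The bracket equals $3\mu/(2+\mu)$, which is at least $\mu$. By the first bound of Lemma B.4,

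$$
D'(\sigma)\ge\mu(1+2y)-\frac{5\mu y}{1+y}=\mu\,\frac{y^2+(1-y)^2}{1+y}>0.
$$

**Step 2: $D(1)<0$.** At $\sigma=1$ we have $g=1$ and $m=2+\mu$. Thus

$$
D(1)=-1-\mu+\mu\ln2+(2+\mu)\ln(1+\mu/2)+\kappa(1-\mu+\mu\ln\mu).
$$

The second bound of Lemma B.4 gives $(2+\mu)\ln(1+\mu/2)\le\mu+\mu^2/4$. Hence

$$
\frac{D(1)}\mu\le E(\mu):=\ln2+\frac32-\frac94\mu+\Big(1+\frac52\mu\Big)\ln\mu.
$$

Since $\mu\ln\mu\ge-1/e$ and $5/2<e$,

$$
E'(\mu)=\frac14+\frac{1+\frac52\mu\ln\mu}{\mu}>0.
$$

Therefore $E(\mu)\le E(1)=\ln2-3/4<0$. ∎
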